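# Fractal dimension of every eigenstate in the nonergodic phase of the β ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of all eigenstates of the tridiagonal Gaussian β ensemble with $\beta=N^{-\gamma}$, for fixed $0<\gamma<1$. We prove that, with overwhelming probability and up to powers of $\ln N$, the state at energy $E_j$ occupies
$$\ell_j=(2\beta N-E_j^2)_+\,U_j^2+(1+|E_j|)^{2/3}$$
sites. The $U_j$ are uniform on $[0,1]$, independent of each other and of the entire spectrum. This establishes the nonergodic extended phase with typical fractal dimension $1-\gamma$. It also shows that states with a continuum of fractal dimensions coexist in every unit energy window of the bulk, without a mobility edge. Each state has a single fractal dimension, yet the inverse participation ratios averaged over the spectrum have the three-branch exponent $\tau_q=(1-\gamma)\min(q-1,\,q/3,\,1)$. Finally, we compute the dimension of a state drawn from the Gibbs distribution. Its two kinks lie at the temperature scales separating the frozen, quenched and annealed phases.

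## I. Introduction

According to Mott's argument [2], localized and extended states of a disordered system do not share the same energy and are separated by a mobility edge. Between these two types lie the nonergodic extended (NEE) states, which occupy $N^D$ out of $N$ sites with $0<D<1$. They were predicted in the Rosenzweig–Porter model [3], where all sites are coupled, and have been established there rigorously [4].

The tridiagonal β ensemble [5] with $\beta=N^{-\gamma}$ is a candidate with only nearest-neighbor hopping. Das and Ghosh [6] found numerically that $D=1-\gamma$ for $0<\gamma<1$. Das, Ghosh and Khaymovich [7] argued that about $N^\gamma$ localized states coexist with the extended ones near zero energy, contrary to Mott's picture. They also obtained $D=(1-\gamma)/3$ for the ground state [8]. These results rest on numerics and on a heuristic mapping to Anderson chains. Recently, Roy, Das, Khaymovich and Ghosh [1] identified three thermal phases of the model and asked whether a spectral quantity, the finite-temperature form factor, reflects the absence of a mobility edge. This raises a more basic question: what does the spectrum determine about the eigenstates?

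The rigorous work on eigenstates that we know of concerns other regimes. It covers the half-infinite matrix at fixed β [9], the stochastic Airy operator as $\beta\to0$ [10], and homogeneous one-dimensional Schrödinger operators [11, 12]. For the Toda Lax matrix, whose disorder is homogeneous and fixed, Aggarwal [13] related the first component of an eigenvector to its localization center. For vanishing β, Refs. [14, 15] study the eigenvalues.

Here we answer the question for $0<\gamma<1$, for all eigenstates simultaneously and up to logarithmic factors. The size of a state is a function of its energy and of one additional random number, which is independent of the spectrum. The main idea is to delete one level from the spectral measure. The deleted eigenstate is then given exactly by an initial-value problem for a smaller β ensemble. We control this problem with Prüfer variables, in the spirit of Ref. [16]. Near the turning point, where perturbation theory fails, we use a quantitative version of the $L^2$ transfer operators of Refs. [17, 18].

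Section II introduces the model. Section III states the main theorem and reduces it to two estimates. Section IV derives the fractal dimensions, the coexistence of states and the temperature dependence. We conclude in Sec. V. The estimates are proved in the Appendices.

## II. Model: β ensemble

Let $H$ be the $N\times N$ symmetric tridiagonal matrix with independent entries
$$H_{nn}=a_n\sim\mathcal N(0,1),\qquad H_{n,n+1}=h_n>0,\qquad h_n^2\sim\mathrm{Gamma}\big(\beta(N-n)/2\big),\tag{1}$$
where $\mathrm{Gamma}(c)$ has density proportional to $x^{c-1}e^{-x}$. This is the model of Ref. [1] before the energies are rescaled. Its band edges are at $\pm E_*$, with $E_*=\sqrt{2\beta N}$. We denote the levels by $E_1<\dots<E_N$, the normalized eigenstates by $\Psi_j$, and the inverse participation ratios (IPRs) by
$$I_q(j)=\sum_n|\Psi_j(n)|^{2q}.$$

We use the following facts from Ref. [5]. The unordered levels have density
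$$\frac1{Z_N}e^{-\sum_iE_i^2/2}\prod_{i<k}|E_i-E_k|^\beta,\qquad Z_N=(2\pi)^{N/2}\prod_{i=1}^N\frac{\Gamma(1+i\beta/2)}{\Gamma(1+\beta/2)}.\tag{2}$$
The weights $w_j=\Psi_j(1)^2$ are $\mathrm{Dirichlet}(\beta/2,\dots,\beta/2)$ and independent of the levels. The spectral measure $\sum_jw_j\delta_{E_j}$ determines $H$.

**Conventions.** Throughout, $\beta=N^{-\gamma}$ with $\gamma\in(0,1)$ fixed, and $N$ is large. We write $\langle\cdot\rangle$ for the expectation and set
$$L=\ln N,\qquad\Lambda=L^{10},\qquad\sigma(E)=(1+|E|)^{2/3}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$, uniformly in any energy or site parameters. Constants $C$ may change from line to line. We write $A\prec B$ if $A\le L^CB$, and $A\simeq B$ if $A\prec B\prec A$. Note that $\beta L^C\to0$ for every $C$.

Let $S\sim\mathrm{Gamma}(\beta N/2)$ be independent of $H$. The variables $Sw_j$ are then independent $\mathrm{Gamma}(\beta/2)$ variables. With $F$ their distribution function, define
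$$U_j=F(Sw_j),\qquad t_j=\frac{w_j}{1-w_j}.$$
The $U_j$ are uniform on $[0,1]$, independent of each other and of the spectrum. W.o.p., $S=(1+o(1))\beta N/2$ and $\max_jSw_j\le L^2$. Since $F(g)=(1+o(1))g^{\beta/2}$ uniformly for $0<g\le L^2$, we have w.o.p., for all $j$,
$$U_j=(1+o(1))|\Psi_j(1)|^\beta,\qquad t_j^\beta=(1+o(1))U_j^2,\qquad t_j\le\frac{3L^2}{\beta N}.\tag{3}$$

## III. Size of the eigenstates

### A. Main result

Define
$$\boxed{\ \ell_j=(2\beta N-E_j^2)_+\,U_j^2+\sigma(E_j).\ }\tag{4}$$
The *center* $n_j$ of $\Psi_j$ is the first site $n$ with $\sum_{i\le n}\Psi_j(i)^2\ge1/2$.

**Theorem 1.** *Let $\beta=N^{-\gamma}$ with $0<\gamma<1$. W.o.p., the following hold for all $j$ simultaneously.*

*(a) The state is spread over $\ell_j$ sites around its center:*
$$\max_n\Psi_j(n)^2\le\frac{L^C}{\ell_j},\qquad\sum_{|n-n_j|>L^C\ell_j}\Psi_j(n)^2\le e^{-L^2}.$$

*(b) The center satisfies*
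$$2\beta(N-n_j)-E_j^2=(1+o(1))(2\beta N-E_j^2)_+U_j^2+O\big(\Lambda\sigma(E_j)\big).$$

*(c) For each fixed $q>0$, $I_q(j)\simeq\ell_j^{\,1-q}$, with constants depending on $q$.*

The quantity $2\beta(N-n)-E^2$ is the weak-disorder localization length at site $n$ and energy $E$. Near the turning point, where it vanishes, it is replaced by the band-edge length $\sigma(E)$ familiar from Ref. [19]. Part (b) says that $U_j$ selects the position of the state, and thereby its size.

### B. Removing one level

For a tridiagonal matrix of size $M$ with positive hoppings and an energy $E$, let $u$ solve
$$h_nu(n+1)=(E-a_n)u(n)-h_{n-1}u(n-1),\qquad u(0)=0,\quad u(1)=1.$$
Set $K(n)=\sum_{i=1}^nu(i)^2$ for $1\le n\le M$, with $K(n)=0$ for $n\le0$ and $K(n)=\infty$ for $n>M$. If $\mu$ is the spectral measure of the matrix, Christoffel's variational principle [20] states that
$$\frac1{K(n)}=\min\Big\{\int p^2\,d\mu:\ \deg p<n,\ p(E)=1\Big\},\qquad1\le n\le M.\tag{5}$$

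Let $H^{(j)}$ be the tridiagonal matrix of size $N-1$ with spectral measure $\mu^{(j)}=(1-w_j)^{-1}\sum_{i\ne j}w_i\delta_{E_i}$.

**Lemma 2.** *With $K$ computed for $H^{(j)}$ at energy $E_j$,*
$$\sum_{i\le n}\Psi_j(i)^2=\frac{t_jK(n)}{1+t_jK(n)}.\tag{6}$$

*Proof.* For $H$ at energy $E_j$ we have $u(i)=\Psi_j(i)/\Psi_j(1)$. By (5), the left side of (6) is therefore $w_j/\min\int p^2d\mu$. If $p(E_j)=1$, then $\int p^2d\mu=w_j+(1-w_j)\int p^2d\mu^{(j)}$. Applying (5) to $\mu^{(j)}$ proves (6) for $n<N$. For $n=N$ both sides equal one. ∎

The normalized remaining weights are again Dirichlet. Separating one variable in (2) therefore gives, for any $G\ge0$,
$$\Big\langle\sum_jG(E_j,H^{(j)})\Big\rangle=\kappa_N\int dE\,e^{-E^2/2}\Big\langle|\det(E-H')|^\beta\,G(E,H')\Big\rangle.\tag{7}$$
Here $\kappa_N=NZ_{N-1}/Z_N$, and $H'$ is a β ensemble of size $N-1$. The same formula holds for every size at the same β. The next lemma, proved in Appendix A, shows that the weight in (7) costs only a power of $N$.

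**Lemma 3.** *For a β ensemble $H'$ of size $0\le M<N$ and all $E\neq0$,*
$$\kappa_{M+1}e^{-E^2/2}\big\langle\det(E-H')^2\big\rangle^{\beta/2}\le N^C(1+|E|)\exp\Big[-\frac{(E^2-2\beta M)_+^{3/2}}{3|E|}\Big].$$

We draw two consequences.

*Norms of blocks.* The block $H_k$ on the last $k$ sites of $H$ is a β ensemble of size $k$. If $x^2>2\beta k+L\sigma(x)$, the exponential in Lemma 3 at $E=x$, $M=k-1$ is at most $e^{-L^{3/2}/3}$. For $|x|\ge N$ it is at most $e^{-x^2/10}$. By (7) and Jensen's inequality, w.o.p.
$$\|H_k\|^2\le2\beta k+L\sigma(\|H_k\|)\qquad\text{for all }k\le N.\tag{8}$$
In particular $\|H\|\le2E_*$. For $E>0$, Eq. (8) also gives
$$2\beta k\le E^2-\Lambda\sigma(E)+1\quad\Longrightarrow\quad\|H_k\|\le E-\frac{\Lambda\sigma(E)}{4E}.\tag{9}$$
Indeed, the hypothesis forces $E\ge L$, and $x^2-L\sigma(x)$ increases for $x\ge L$. Hence $\|H_k\|\le E$, and then (8) yields $\|H_k\|^2\le E^2-\Lambda\sigma(E)/2$.

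*Transfer principle.* Suppose a measurable property of $(E,H')$ holds w.o.p. for each fixed $|E|\le N$. Then w.o.p. it holds for all pairs $(E_j,H^{(j)})$. To see this, let $G$ in (7) be the indicator that $|E|\le N$ and the property fails. Hölder's inequality bounds the inner average by $\langle\det^2\rangle^{\beta/2}\langle G\rangle^{1-\beta/2}$, and Lemma 3 completes the argument.

### C. Growth at a fixed energy

For a β ensemble of size $M$ and an energy $E$, write
$$\sigma=\sigma(E),\qquad c_n=\frac{\beta(M-n)}2,\qquad\xi_n=4c_n-E^2,\qquad\lambda_n=\max(\xi_n,\sigma).$$
The sequence $\xi_n$ decreases by $2\beta$ per site.

**Proposition 4.** *Let $M\in\{N-1,N\}$ and $|E|\le N$. W.o.p., for all $1\le n\le M$ with $\xi_n\ge-3\Lambda\sigma$:*

*(A) $u(n)^2\prec\big(K(n)+\beta N\big)/\lambda_n$.*

*(B) $K\big(n+\lceil L^{C}\lambda_n\rceil\big)\ge e^{2L^2}K(n)$.*

*(C) If $\xi_n\ge2\Lambda\sigma$, then $K(n)^\beta=(1+o(1))\,\xi_0/\xi_n$.*

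Appendix B treats $\xi_n\ge2\Lambda\sigma$, and Appendix C treats the remaining sites. Changing the signs of $E$ and of all $a_n$ only changes the signs of components. We therefore assume $E\ge0$ in the proofs.

### D. Proof of Theorem 1

By the transfer principle, we may assume that (A)–(C) hold for every pair $(E_j,H^{(j)})$, with $M=N-1$. We also assume (3), (8), and the bounds $h_n^2\le\beta(N-n)+3L^2$ for the entries of $H$, all of which hold w.o.p. The rest of the proof is deterministic.

Fix $j$ and abbreviate $E=E_j$, $t=t_j$, $\Psi=\Psi_j$. By (6) and $t<1$,
$$tK(n_j-1)<1\le tK(n_j),\qquad n_j\ge2.\tag{10}$$

*Step 1: $\xi_{n_j}\ge-2\Lambda\sigma$.* Suppose not. Let $\chi(n)$ equal 0 where $\xi_n\ge-\Lambda\sigma$, equal 1 where $\xi_n\le-2\Lambda\sigma$, and be linear in between. The eigenvalue equation for $H$ gives
$$(\chi\Psi)\cdot(E-H)(\chi\Psi)=\sum_nh_n\Psi(n)\Psi(n+1)\big(\chi(n+1)-\chi(n)\big)^2.$$
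By (9), the left side is at least $\Lambda\sigma\|\chi\Psi\|^2/(4E)$. We have $h_n\le E$ wherever $\chi$ varies, so the right side is at most $E(2\beta/\Lambda\sigma)^2$. Since $E^2\le\sigma^3$, it follows that $\|\chi\Psi\|^2\le16\beta^2/\Lambda^3$. But $\chi=1$ on the sites $n\ge n_j$, which carry more than half of the norm. This is a contradiction.

*Step 2: tails.* Let $\lambda=\lambda_{n_j}$ and $d=\lceil3L^C\lambda\rceil$, with $C$ from (B). For $|n-n_j|\le d$ we have $\xi_n=\xi_{n_j}+o(\lambda)$. Hence $\lambda_n=(1+o(1))\lambda$ and $\xi_n\ge-3\Lambda\sigma$ on this window. Apply (B) at $n_j$ and at $n_j-d$, using the conventions for $K$ if these lie outside $[1,M]$. With (10), this gives
$$tK(n_j+d)\ge e^{2L^2},\qquad tK(n_j-d)\le e^{-2L^2}.$$
By (6), the weight of $\Psi$ outside the window is at most $2e^{-2L^2}$.

*Step 3: height.* For $n<N$ in the window, (6), (A) and (3) give
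$$\Psi(n)^2\le\frac{t\,u(n)^2}{1+tK(n)}\prec\frac{1+t\beta N}{\lambda}\prec\frac1\lambda.$$
If the site $N$ lies in the window, then $E^2\le3\Lambda\sigma$ and $\lambda_N=\sigma$. In that case $\lambda\prec1$ and the bound is trivial.

*Step 4: position.* If $\xi_{n_j}\ge2\Lambda\sigma$, raise (10) to the power β. By (C) and (3),
$$\xi_{n_j}=(1+o(1))\,\xi_0U_j^2.$$
Otherwise $|\xi_{n_j}|\le2\Lambda\sigma$, and we claim that $\xi_0U_j^2\le3\Lambda\sigma$. This is clear if $\xi_0\le3\Lambda\sigma$. If not, let $n$ be the last site with $\xi_n\ge2\Lambda\sigma$. Then $1\le n<n_j$, so $tK(n)<1$, and (C) gives $\xi_0U_j^2\le(1+o(1))\xi_n\le3\Lambda\sigma$.

Replacing $M$ by $N$ changes $\xi_n$ by only $2\beta$. In both cases we therefore obtain (b) and $\lambda\simeq\ell_j$. Steps 2 and 3 now give (a).

*Step 5: IPRs.* Let $m=\max_n\Psi(n)^2$. For $q\ge1$, Hölder's inequality on the window gives $2^{-q}(2d+1)^{1-q}\le I_q\le m^{q-1}$. For $q<1$ it gives $m^{q-1}\le I_q\le(2d+1)^{1-q}+Ne^{-qL^2}$. This proves (c). ∎

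## IV. Fractal dimensions

Define the fractal dimension of a state by $D(j)=-\ln I_2(j)/\ln N$. By Theorem 1, w.o.p. $D(j)=\ln\ell_j/\ln N+o(1)$ for all $j$, and any other $q>0$, $q\ne1$, gives the same value. To count states we need one more estimate, proved in Appendix D.

**Lemma 5.** *Let $\nu(x)=(2\beta N-x^2)_+^{1/2}/(\pi\beta)$. W.o.p., every interval $\mathcal I$ contains $\int_{\mathcal I}\nu+O(L^C/\beta)$ levels.*

A *bulk window* is a deterministic interval $\mathcal I=[E,E+1]$ with $|E|\le(1-\delta)E_*$, where $\delta>0$ is fixed. By Lemma 5, it contains of order $\sqrt{N/\beta}$ levels.

### A. Coexistence and absence of mobility edge

**Theorem 6.** *Let $0<\gamma<1$, and fix $0<d<1-\gamma$. W.o.p., the following hold.*

*(i) All states have $D(j)\le1-\gamma+o(1)$, and*
$$\#\{j:D(j)\le d\}=N^{\min\{\gamma+2d,\ (1+\gamma+d)/2\}+o(1)}.$$

*(ii) Consider a bulk window with $1+|E|=N^{b+o(1)}$, where $0\le b\le(1-\gamma)/2$. The number of its states with $D(j)\le d$ is zero if $d<2b/3$, and is $N^{\gamma+d/2+o(1)}$ if $d>2b/3$.*

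*Proof.* The first claim follows from $\ell_j\le3\beta N$. The others follow from $\ell_j\ge\sigma(E_j)$ and the counts
$$\#\{j:E_j\in\mathcal I,\ \ell_j\le y\}\simeq\frac{\sqrt y}{\beta},\qquad4\sigma(E)\le y\le3\beta N,\tag{11}$$
$$\#\{j:\ell_j\le y\}\simeq\frac{\min(y^2,\sqrt{y\beta N})}{\beta},\qquad4\le y\le3\beta N.\tag{12}$$

To prove these, condition on the spectrum. The events $\{\ell_j\le y\}$ are then independent. Their probabilities lie between $P_{y/2}(E_j)$ and $P_y(E_j)$, where
$$P_y(x)=\mathbf 1\{\sigma(x)\le y\}\,\min\Big(1,\sqrt{y/(2\beta N-x^2)_+}\Big).$$
In a bulk window both are of order $\sqrt{y/\beta N}$, so the conditional mean has the order stated in (11).

The function $P_y$ has total variation at most 4. Lemma 5 therefore gives
$$\sum_jP_y(E_j)\le C\beta^{-1}\sqrt y\,\min(y^{3/2},E_*)+L^C/\beta.$$
The levels with $\sigma(E_j)\le y/2$ and $|E_j|\le E_*/2$ give the matching lower bound for (12). All these conditional means are at least $N^\gamma/C$. Chernoff's bound for dyadic values of $y$ completes the proof. ∎

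The exponent in (i) is smaller than one, so all but $o(N)$ states have dimension $1-\gamma+o(1)$. This is the NEE phase of Ref. [6]. By (ii), the same is true within each bulk window, so there is no mobility edge in the bulk.

Nevertheless, each bulk window contains states of every dimension between $2b/3$ and $1-\gamma$. The case $b=0$, $d\to0$ corresponds to the $N^\gamma$ localized states of Ref. [7]. Coexistence is thus present throughout the bulk, and only its lower limit depends on the energy.

Given the whole spectrum, the lengths $\ell_j$ are independent, even for adjacent levels. Within a bulk window, spectral data therefore cannot identify which levels carry the exceptional states.

### B. Averaged inverse participation ratios

**Theorem 7.** *Let $0<\gamma<1$ and fix $q>0$. W.o.p.,*
$$\boxed{\ \frac1N\sum_jI_q(j)\simeq N^{-\tau_q},\qquad\tau_q=(1-\gamma)\min\Big(q-1,\ \frac q3,\ 1\Big).\ }$$
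*The average of $I_q(j)$ over the states of a bulk window at energy $E$ satisfies, w.o.p.,*
$$I_q(E)\simeq\begin{cases}(\beta N)^{1-q},&q\le3/2,\\ (\beta N)^{-1/2}(1+|E|)^{1-2q/3},&q\ge3/2.\end{cases}$$

*Proof.* For $q<1$, (11) and (12) show that at least half of the states considered have $\ell_j\simeq\beta N$, which is the largest possible order.

For $q\ge1$, a dyadic decomposition gives $\sum\ell_j^{1-q}\simeq\max_yy^{1-q}\,\#\{\ell_j\le y\}$. With (11), the maximum is attained at an endpoint. With (12), it is attained at $y$ of order $1$, $(\beta N)^{1/3}$ or $\beta N$. After division by $N$, these give $(\beta N)^{-1}$, $(\beta N)^{-q/3}$ and $(\beta N)^{1-q}$, respectively. ∎

Since $I_q\le N$, the same estimates hold for the ensemble averages. In particular, the mean IPR is $\simeq N^{-2(1-\gamma)/3}$, much larger than the typical value $N^{-(1-\gamma)}$. The energy-resolved IPR studied in Refs. [1, 7], averaged over unit windows, follows the power law $N^{-(1-\gamma)/2}(1+|E|)^{-1/3}$. Table I lists the states responsible for each branch.

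**Table I.** States dominating the averaged IPR. Numbers and sizes are given up to powers of $\ln N$.

| Range of $q$ | Location of the states | Number | Size | $\tau_q$ |
|---|---|---|---|---|
| $0<q\le3/2$ | typical position | $N$ | $N^{1-\gamma}$ | $(1-\gamma)(q-1)$ |
| $3/2\le q\le3$ | turning points | $N^{(2+\gamma)/3}$ | $N^{(1-\gamma)/3}$ | $(1-\gamma)q/3$ |
| $q\ge3$ | weak-hopping end | $N^\gamma$ | $1$ | $1-\gamma$ |

### C. Fractal dimension at finite temperature

Following Ref. [1], we scale the temperature as $T=E_*N^{\alpha_T}$. That work places the boundaries of the thermal phases at $\alpha_T^c=-2(1-\gamma)/3$ and $\alpha_T^q=0$.

**Theorem 8.** *Let $0<\gamma<1$ and fix $\alpha_T$. Draw a level $J$ with probability proportional to $e^{-E_J/T}$. Then, in probability,*
$$D(J)\longrightarrow\begin{cases}(1-\gamma)/3,&\alpha_T\le\alpha_T^c,\\1-\gamma+\alpha_T,&\alpha_T^c<\alpha_T<0,\\1-\gamma,&\alpha_T\ge0.\end{cases}$$

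*Proof.* For $\alpha_T\ge0$ all Gibbs weights are $O(1/N)$, and Theorem 6(i) applies.

For $\alpha_T<0$, set $x_j=1+E_j/E_*$, $x_*=(\beta N)^{-2/3}$ and $\vartheta=N^{\alpha_T}$. By Lemma 5, the number of $x_j\le x$ is of order $Nx^{3/2}$ for $L^Cx_*\le x\le1$. Together with (8), this gives $|x_1|\prec x_*$. The choice of $J$ uses only the spectrum, so $U_J$ is uniform, and
$$\ell_J=2\beta N\big(x_J(2-x_J)\big)_+U_J^2+\sigma(E_J).$$

If $\alpha_T\le\alpha_T^c$, the levels with $x_j>x_1+L^2\vartheta$ have total Gibbs weight at most $Ne^{-L^2}$. Hence $|x_J|\prec x_*$ and $\ell_J\simeq(\beta N)^{1/3}$.

If $\alpha_T>\alpha_T^c$, then $\sum_je^{-x_j/\vartheta}\ge N\vartheta^{3/2}/C$. For small $\epsilon>0$, the levels with $x_j\le\vartheta N^{-\epsilon}$ contribute $O(N^{1-3\epsilon/2}\vartheta^{3/2})$ to this sum. Those with $x_j\ge\vartheta N^\epsilon$ contribute at most $Ne^{-N^\epsilon}$. Thus $x_J=N^{\alpha_T+o(1)}$ and $\ell_J=N^{1-\gamma+\alpha_T+o(1)}$ in probability. ∎

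The frozen value agrees with the ground-state dimension predicted in Ref. [8].

## V. Conclusion

For $\beta=N^{-\gamma}$ with $0<\gamma<1$, Eq. (4) gives the size of every eigenstate up to powers of $\ln N$. It proves the NEE phase and the absence of a mobility edge in the bulk. It also shows that a continuum of fractal dimensions coexists at each bulk energy, that the mean IPR is dominated by states at their turning points, and that the thermal phases of Ref. [1] are visible in the geometry of the eigenstates.

We have not optimized the logarithmic factors. The argument uses the Dirichlet law of the weights, so it does not cover general perturbations of the entries.

## Appendix A: Moment of the characteristic polynomial

Let $Q_n$ be the determinant of $E-H'$ restricted to the first $n$ sites. Then
$$Q_{n+1}=(E-a_{n+1})Q_n-h_n^2Q_{n-1},\qquad Q_0=1,\quad Q_{-1}=0.\tag{A1}$$
Here $h_0^2\sim\mathrm{Gamma}(c_0)$ is an independent auxiliary variable, which does not affect $Q$. Put
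$$s_n=\tfrac12\max(|\xi_n|,\sigma)^{1/2},\qquad v_n=\big(Q_n-\tfrac E2Q_{n-1},\ s_nQ_{n-1}\big)^{\mathsf T}.$$
Equation (A1) becomes
$$v_{n+1}=\begin{pmatrix}1&0\\0&s_{n+1}/s_n\end{pmatrix}\left[A_nv_n-\binom{a_{n+1}Q_n+(h_n^2-c_n)Q_{n-1}}{0}\right],\qquad A_n=\begin{pmatrix}E/2&-\xi_n/(4s_n)\\ s_n&E/2\end{pmatrix}.$$

Let $\rho(c)$ be the largest modulus of a root of $x^2-Ex+c$, and let $\rho_n=\max(\rho(c_n),1)$. Then $\rho_n\ge\max(\sqrt{c_n},\,E/2,\,\sigma^{3/2}/3)$.

- If $|\xi_n|\ge\sigma$, the matrix $A_n$ is a multiple of a rotation or is symmetric, and $\|A_n\|=\rho(c_n)$.
- If $|\xi_n|<\sigma$, then $\|A_n\|\le E/2+s_n\le\rho_n(1+C/s_n^2)$.

The noise term has conditional mean zero and variance $Q_n^2+c_nQ_{n-1}^2\le C\rho_n^2|v_n|^2/s_n^2$. Also $s_{n+1}^2\le s_n^2+\beta$. Hence
$$\langle|v_{n+1}|^2\rangle\le\rho_n^2\,e^{C/s_n^2}\langle|v_n|^2\rangle.$$
The $\xi_n$ form a progression with step $2\beta$, so $\sum_ns_n^{-2}\le CL/\beta$. Moreover $|v_0|=1$ and $|Q_M|\le(1+E)|v_M|$.

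The function $\ln\max(\rho,1)$ has total variation $O(L)$ on $[0,c_0]$. Since $\rho(c)\ge\sqrt c$, its integral exceeds that of $\ln\rho$ by at most a constant. Comparing the sum with an integral, we obtain
$$\langle Q_M^2\rangle^{\beta/2}\le N^C(1+E)\exp\Big[2\int_0^{c_0}\ln\rho(c)\,dc\Big].$$
The exponent is given by
$$2\int_0^{c_0}\ln\rho(c)\,dc=\frac{E^2}2+c_0\ln c_0-c_0-\int_0^E\sqrt{(x^2-4c_0)_+}\,dx.$$
Indeed, both sides agree at $E=0$ and have derivative $E-\sqrt{(E^2-4c_0)_+}$. Inserting the factor $x/E\le1$ shows that the last integral is at least $(E^2-4c_0)_+^{3/2}/(3E)$.

Finally, (2) gives $\kappa_{M+1}\le CN/\Gamma(1+c_0)\le CNe^{c_0}c_0^{-c_0}$. This proves Lemma 3. ∎

## Appendix B: Oscillatory region

Write $h_n^2=c_n+\sqrt{c_n}\,\eta_n$, so that $\eta_n$ has mean zero and variance one. Let $\mathcal G$ be the event that $|a_n|\le L$ for all $n$, and $|\eta_n|\le L$ whenever $c_n\ge L^2$. It fails with probability at most $e^{-L^2/C}$. In this Appendix we condition on $\mathcal G$. The entries remain independent, and the third absolute moments of these $a_n,\eta_n$ are bounded. Their means and variances change by $O(e^{-L^2/C})$, which is absorbed in the errors below.

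**Prüfer variables.** Consider the sites $n\ge0$ with $\xi_n\ge\Lambda\sigma$. Define
$$z_n=\tfrac12\big(E+i\sqrt{\xi_n}\big)=\sqrt{c_n}\,e^{i\theta_n},\qquad W_n=Q_n-\bar z_nQ_{n-1}=h_0\cdots h_{n-1}\,e^{r_n+i\varphi_n}.$$
Here $0<\theta_n\le\pi/2$ and $r_0=\varphi_0=0$. We have
$$Q_{n-1}=\frac{\operatorname{Im}W_n}{\operatorname{Im}z_n},\qquad Q_n=\frac{\operatorname{Im}(z_nW_n)}{\operatorname{Im}z_n},\qquad u(n)=\frac{Q_{n-1}}{h_1\cdots h_{n-1}}=\frac{2h_0}{\sqrt{\xi_n}}e^{r_n}\sin\varphi_n.\tag{B1}$$
Since $z_{n+1}-z_n=O(\beta/\sqrt{\xi_n})$, Eq. (A1) gives
$$W_{n+1}=z_nW_n\big(1-X_n+O(\beta/\xi_n)\big),$$
$$X_n=\frac{2e^{-i(\varphi_n+\theta_n)}}{\sqrt{\xi_n}}\big[a_{n+1}\sin(\varphi_n+\theta_n)+\eta_n\sin\varphi_n\big].$$
As $|X_n|\le4L/\sqrt{\xi_n}=o(1)$, we may take the principal logarithm and expand it. Let $\langle\cdot\rangle_n$ denote the average over $a_{n+1}$ and $\eta_n$. For the phase, $\varphi_{n+1}=\varphi_n+\theta_n+\delta_n$ with
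$$|\delta_n|\le CL/\sqrt{\xi_n},\qquad|\langle\delta_n\rangle_n|+\langle\delta_n^2\rangle_n\le C/\xi_n.\tag{B2}$$
For the amplitude, $|r_{n+1}-r_n|\le CL/\sqrt{\xi_n}$. Up to an error $O(\xi_n^{-3/2}+\beta/\xi_n)$, the mean increment $\langle r_{n+1}-r_n\rangle_n$ equals
$$-\tfrac12\operatorname{Re}\langle X_n^2\rangle_n+\frac1{4c_n}=\frac{1-2\cos(2\varphi_n+2\theta_n)+\cos\theta_n\cos(4\varphi_n+3\theta_n)}{\xi_n}.$$
We used $\sin^2(\varphi+\theta)+\sin^2\varphi=1-\cos\theta\cos(2\varphi+\theta)$ and $\xi_n=4c_n\sin^2\theta_n$.

The two oscillating terms are cancelled exactly by $f_n(\varphi_n+\theta_n)-f_n(\varphi_n)$, where
$$f_n(\varphi)=\frac{\sin(2\varphi+\theta_n)-\frac14\sin(4\varphi+\theta_n)}{\xi_n\sin\theta_n}.$$
The prefactor satisfies
$$\frac1{\xi_n\sin\theta_n}=\frac{\sqrt{\xi_n+E^2}}{\xi_n^{3/2}}\le\frac{2\sigma}{\xi_n}.\tag{B3}$$
Thus $f_n$, $f_n'$ and $f_n''$ are $O(\sigma/\xi_n)$, and $f_{n+1}-f_n=O(\beta/\xi_n)$. By (B2), the process $r_n+f_n(\varphi_n)$ has increments $O(L/\sqrt{\xi_n})$ with conditional means $\xi_n^{-1}\big(1+O(\sqrt{\sigma/\xi_n}+\beta)\big)$.

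Let $\tau(k,n)=\sum_{k\le i<n}1/\xi_i$. Azuma's inequality gives, w.o.p., for all $k\le n$ in the region and with $\tau=\tau(k,n)$,
$$|r_n-r_k-\tau|\le C\sum_{k\le i<n}\frac{\sqrt{\sigma/\xi_i}+\beta}{\xi_i}+CL^2\sqrt\tau+\frac C\Lambda,\tag{B4}$$
$$\Big|\varphi_n-\varphi_k-\sum_{k\le i<n}\theta_i\Big|\le C\tau+CL^2\sqrt\tau.\tag{B5}$$

**Proof of (B) and (C) for $\xi_n\ge2\Lambda\sigma$.** The sum in (B4) is $o(\tau)$, so
$$r_n-r_k\ge\tau(k,n)/2-CL^4.\tag{B6}$$
With (B1), this gives $\ln K(n)\le2r_n+CL^4$. Conversely, the definition of $W_{n-1}$ gives $e^{r_{n-1}}\le C(|u(n)|+|u(n-1)|)$. Throughout the region, for $n\ge1$, we therefore have
$$\ln K(n)=2r_n+O(L^4).\tag{B7}$$
The site $n'=n+\lceil L^5\xi_n\rceil$ is still in the region, and $\tau(n,n')\ge L^5$. Hence (B6) and (B7) prove (B).

Next, $2\beta\tau(0,n)=\ln(\xi_0/\xi_n)+O(\beta)$. For $k=0$, the right side of (B4) multiplied by β is $O(\Lambda^{-1/2}+\sqrt\beta L^3)=o(1)$. With (B7), this proves (C).

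**Proof of (A) for $\xi_n\ge2\Lambda\sigma$.** Let $m=\lfloor\xi_n/L^6\rfloor$. Between any two sites of $[n-m,n]\cap[0,n]$ we have $\tau\le L^{-6}$, so the right sides of (B4) and (B5) are $o(1)$.

If $n\le m$, then $r_n=o(1)$, and (B1) gives $u(n)^2\le C\beta N/\xi_n$.

If $n>m$, let $p=\lceil1/\theta_n\rceil$. Then $p\theta_n\in[1,2]$, and $p\le4\sigma\le m/2$ by (B3). On $[n-m,n]$, the quantities $\xi_i$, $\theta_i$ and $e^{r_i}$ are constant up to factors $1+o(1)$. Hence $\varphi_{i+p}-\varphi_i\in[0.9,2.1]$, and
$$\sin^2\varphi_i+\sin^2\varphi_{i+p}\ge1-\cos0.9>\tfrac13.$$
Summing (B1) over these sites gives $K(n)\ge m\,u(n)^2/C$. This proves (A). ∎

## Appendix C: Turning-point region

We now prove (A) and (B) for $-3\Lambda\sigma\le\xi_n<2\Lambda\sigma$, where $\lambda_n\simeq\sigma$. All sites used below lie within $L^C\sigma$ of $n$, and so satisfy $|\xi_i|\le4\Lambda\sigma$.

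**Solutions are locally linear.** Suppose $\sigma>\Lambda^3$, and let $m=\lfloor\sigma/\Lambda^2\rfloor$. Both $E^2$ and $c_i$ are then of order $\sigma^3$. Take any nonzero solution of (A1) with given data $(Q_{s-1},Q_s)$, and put
$$q_i=(2/E)^iQ_i,\qquad d_i=q_i-q_{i-1},\qquad A=|q_s|+m|d_s|.$$
We claim that, w.o.p. and uniformly in the data,
$$d_i=d_s+o(A/m),\qquad q_i=q_s+(i-s)d_s+o(A),\qquad s\le i\le s+m.\tag{C1}$$
Indeed, (A1) reads
$$d_{i+1}-d_i=-\frac{2a_{i+1}}Eq_i-\frac{\xi_i+4\sqrt{c_i}\,\eta_i}{E^2}q_{i-1}.$$
Condition on $\mathcal G$ and stop when $|q_i|$ first exceeds $2A$. Up to that time the total drift is $O(mA\Lambda/\sigma^2)=o(A/m)$. By Azuma's inequality, the martingale part is w.o.p. $O(AL^2\sqrt m/\sigma^{3/2})=o(A/m)$. Thus (C1) holds up to and including the stopping time, which therefore does not occur.

If $|\alpha_1|+|\alpha_2|=1$, then $|\alpha_1+\alpha_2x|\ge1/8$ on a subset of $[0,1]$ of measure at least $3/8$. Consequently (C1) implies
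$$|q_i|\ge A/10\quad\text{for at least a third of the sites }i\in[s,s+m).\tag{C2}$$

**Proof of (A).** If $\sigma\le\Lambda^3$, then $\lambda_n\prec1$, and $u(n)^2\le K(n)$ suffices.

Otherwise, $2h_i/E=1+O(L/E)$ on $\mathcal G$, and $mL/E=o(1)$. On $[s,s+m]$, the value $u(i+1)$ is therefore a fixed multiple of $q_i$, up to a factor $1+o(1)$. For $n>m$, take $s=n-1-m$. Then (C1) and (C2) give $u(n)^2\le CK(n)/m$. For $n\le m$, take $s=0$, so that $A=m+1$. Then $u(n)^2\le C\sigma^2\le C\beta N/\sigma$, because $\sigma^3\le Cc_0$. This proves (A).

**Transfer operators.** For (B) we do not condition on $\mathcal G$. The ratios $Y_i=Q_i/Q_{i-1}=h_iu(i+1)/u(i)$ form a Markov chain,
$$Y_{i+1}=E-a_{i+1}-h_i^2/Y_i.$$
For fixed $a$ and $h>0$, the map $f\mapsto(h/|y|)f(E-a-h^2/y)$ is unitary on $L^2(\mathbb R,dy)$. Let $T_i$ be its average over $a=a_{i+1}$ and $h=h_i$. Then $\|T_i\|\le1$, and
$$(T_s\cdots T_{k-1}f)(y)=\Big\langle\Big|\frac{u(s)}{u(k)}\Big|f(Y_k)\ \Big|\ Y_s=y\Big\rangle.$$
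The density of $Y_s$ is a mixture of Gaussians of variance one, so its $L^2$ norm is at most one. Choosing $f(y)=1/(1+|y|)$ gives, for $1\le s<k<M$,
$$\Big\langle\frac{|u(s)|}{|u(k)|+h_k|u(k+1)|}\Big\rangle\le\sqrt2\,\|T_s\cdots T_{k-1}\|.\tag{C3}$$

**Lemma 9.** *Let $m\ge1$, and let $\mathcal J$ be an interval of length $R\ge1$. Suppose that for every $y\ne0$,*
$$\frac1m\sum_{i=s+1}^{s+m}\mathbb P(Y_i\in\mathcal J\mid Y_s=y)\ge\frac14.$$
*Then $\|T_s\cdots T_{s+m-1}\|^2\le1-C^{-1}\min(1,m/R^2)$.*

*Proof.* Take a real unit vector $g_{s+m}$ and set $g_i=T_ig_{i+1}$. Let $\epsilon_i=\|g_i\|^2-\|g_{i-1}\|^2\ge0$ and $\epsilon=\sum_i\epsilon_i=1-\|g_s\|^2$.

Each $T_i$ is a Gaussian convolution followed by a contraction. By Plancherel's theorem,
$$\epsilon_i\ge\int(1-e^{-\omega^2})|\hat g_i(\omega)|^2\,d\omega.$$
Split $g_i$ at the frequency $\omega_0=1/(100R)$. The square of the low-frequency part is pointwise at most $\omega_0/\pi$. The high-frequency part has squared norm at most $2\epsilon_i/\omega_0^2$. Thus
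$$\int_{\mathcal J}g_i^2\le\frac1{100}+CR^2\epsilon_i.$$

Let $\mathcal U_i$ be the random unitary obtained by composing the maps for the steps $s,\dots,i-1$ before averaging. Then $\langle\mathcal U_ig_i\rangle=g_s$, so
$$\big\langle\|\mathcal U_ig_i-g_s\|^2\big\rangle=\|g_i\|^2-\|g_s\|^2\le\epsilon.$$
Also $\mathcal U_i(\mathbf 1_{\mathcal J}g_i)=\mathbf 1_{\mathcal J}(Y_i)\,\mathcal U_ig_i$, where $Y_i$ is viewed as a function of $y=Y_s$. It follows that
$$\int g_s(y)^2\,\mathbb P(Y_i\in\mathcal J\mid Y_s=y)\,dy\le2\int_{\mathcal J}g_i^2+2\epsilon.$$
Averaging over $i$ gives $(1-\epsilon)/4\le1/50+CR^2\epsilon/m+2\epsilon$, which is the claim. ∎

**Proof of (B).** We verify the hypothesis of Lemma 9 in two cases.

- If $\sigma>\Lambda^3$, take $m=\lfloor\sigma/\Lambda^2\rfloor$. We have $Y_i-E/2=Ed_i/(2q_{i-1})$. By (C1) and (C2), w.o.p. $|Y_i-E/2|\le10E/m$ for a third of the sites. We may take $R=20E/m$, and then $m/R^2\ge\Lambda^{-6}/C$.
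- If $\sigma\le\Lambda^3$, take $m=2$ and $\mathcal J=[-\Lambda^{10},\Lambda^{10}]$. Here $E$ and $c_i$ are at most $\Lambda^9$. With probability $1-o(1)$, the recursion shows that $Y_{s+1}\notin\mathcal J$ implies $Y_{s+2}\in\mathcal J$.

In both cases a block of at most $2\sigma$ sites contracts the norm by a factor $1-L^{-C}$. Let $k=n+\lceil L^{C'}\sigma\rceil$ with $C'$ large. If $k\ge M$, then $K(k+1)=\infty$ and (B) is trivial. Otherwise $\|T_s\cdots T_{k-1}\|\le e^{-3L^2}$ for every $s\le n$. By (C3) and Markov's inequality, w.o.p.
$$|u(s)|\le e^{-2L^2}\big(|u(k)|+h_k|u(k+1)|\big)\qquad\text{for all }s\le n.$$
Since $h_k^2\le N$ w.o.p., we obtain $K(n)\le2N^2e^{-4L^2}K(k+1)$. This proves (B) and completes the proof of Proposition 4. ∎

## Appendix D: Counting the levels

We prove Lemma 5. By symmetry, monotonicity, (8) and a union bound over a grid of spacing $1/N$, it suffices to count the levels above a fixed $E\in[0,N]$. Take $M=N$.

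By (9), the block of sites with $\xi_n<-\Lambda\sigma$ has no level above $E$. Decoupling it is a perturbation of rank two, so deleting it changes the count by at most two. For the remaining block, Sturm's theorem identifies the count with the number of sign changes of $Q_n$.

In the region $\xi_n\ge\Lambda\sigma$, Eq. (B1) shows that $Q_{n-1}$ has the sign of $\sin\varphi_n$. It also shows that $\sin(\varphi_n+\theta_n)$ and $\sin\varphi_{n+1}$ both have the sign of $Q_n$. The small correction $\delta_n$ therefore never crosses a multiple of $\pi$, and the sign changes count the multiples of $\pi$ passed by $\varphi_n$. By (B5), their number is $\pi^{-1}\sum_n\theta_n+O(L^C/\beta)$.

The region $|\xi_n|\le\Lambda\sigma$ has $O(\Lambda\sigma/\beta)$ sites, which is $O(L^C/\beta)$ if $\sigma\le\Lambda^3$. If $\sigma>\Lambda^3$, then (C1) allows at most one sign change in each stretch of $m$ sites. Indeed, $q_i$ is monotone there if $m|d_s|\ge A/4$, and has constant sign otherwise. This region therefore contributes $O(L^C/\beta)$ sign changes in either case.

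Finally, $\theta_n\le\min(\pi/2,\sqrt{\xi_n}/E)$, so including the sites with $0<\xi_n<\Lambda\sigma$ changes $\sum_n\theta_n$ by $O(L^C/\beta)$. For $E<E_*$, the count is therefore, up to this error,
$$\frac2{\pi\beta}\int_{E^2/4}^{\beta N/2}\arccos\frac E{2\sqrt c}\,dc=\int_E^\infty\nu(x)\,dx,$$
as one checks by differentiating in $E$. For $E\ge E_*$ the main term vanishes. ∎
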